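\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Learning from Attribution Sets without an Oblivious Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from attribution sets, the learner sees $n$ ad clicks, and each conversion is reported only as a window of $k$ consecutive clicks containing its source. Applebaum et al.\ (2026) proved a generalization bound for windows placed obliviously according to a known prior, and suggested that consistent learning may be impossible without obliviousness. We show that neither assumption is needed. Against an adversary that places the windows after seeing all features and labels, the minimax excess risk of cost-sensitive classification with a class of VC-dimension $d$ and conversion rate $p$ is
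\[
\Theta\Bigl(p\min\Bigl\{1,\bigl(k^2d/(np)\bigr)^{1/4}\Bigr\}\Bigr)
\]
for every $k\ge2$, with no logarithmic gap. More generally, a single Empirical Risk Minimization algorithm, given no prior, adapts to the unknown fraction of windows that the adversary controls. It converges at rate $n^{-1/2}$ when this fraction is zero, and it can be combined with the prior-based estimator without any loss of accuracy in the oblivious model. For the realizable square loss and finite classes, the optimal rate against an unrestricted adversary is $n^{-1/2}$.
\end{abstract}

\section{Introduction}

A conversion model estimates the probability that an ad click leads to a purchase or a similar event. Privacy-preserving browser interfaces withhold the link between the two events. What remains, for each conversion, is a set of clicks that are close enough in time to have caused it.

\citet{attr} turned this situation into a statistical learning problem. In their model each conversion is reported as a window of $k$ consecutive clicks. The position of the true click in the window is drawn from a known prior $\pi$, independently of the data. Their main result (Theorem~2 there) is that Empirical Risk Minimization (ERM) on a prior-based risk estimate has excess risk
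\begin{equation}\label{eq:old}
\widetilde O\left(\frac{L\,R_n(\cH)}{\Sigma}+\frac{F_2}{\Sigma}\sqrt{\frac{\log(1/\delta)}{n}}+\frac{F_2}{\Sigma}\sqrt{\frac{p\min\{\mathrm{PDim}(\cH),k\}}{n}}\right),\qquad \Sigma=\|\pi\|_2^2 .
\end{equation}
Here $p$ is the conversion rate, $R_n(\cH)$ is the Rademacher complexity of the hypothesis class, and $L,F_2$ are constants of the loss.

The independence assumption is strong. It already fails if expensive products take longer to buy than cheap ones, since the position of a click in its window then depends on its features. \citet{attr} ask whether learning against a non-oblivious adversary is possible at all, and argue informally that the risk should not be identifiable without more structure. We show that the structure already in the model, namely that the sets are short intervals, is enough, and we determine what the loss of obliviousness costs.

\subsection{Our contributions}

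We let the adversary control each window independently with probability $\gamma$, while the other windows follow an unknown prior (Section~\ref{sec:setup}). The model of \citet{attr} is the case $\gamma=0$. The case $\gamma=1$ allows every rule for placing valid windows.

Our first result is a risk estimator that uses no prior and converges uniformly against every adversary (Theorem~\ref{thm:est}). It leads to our main result, Theorem~\ref{thm:main}. For a class of complexity $d$, an ERM algorithm that knows none of $\pi$, $\gamma$ and $p$ has excess risk of order
\begin{equation}\label{eq:new}
p\sqrt{\frac{kd}{np}}+p\left(\frac{\gamma^2k^2d}{np}\right)^{1/4},
\end{equation}
up to a $\log\log n$ term added to $d$ and the usual error of estimating the label-free part of the loss. For $\gamma=0$ and the uniform prior, this is $\sqrt{pkd/n}$ where \eqref{eq:old} gives $k\sqrt{d/n}$. The algorithm also accepts any auxiliary risk estimate, and for $\gamma=0$ its own estimate is at least as accurate as that one. So the guarantee \eqref{eq:old} is kept whenever its assumptions hold. Theorem~\ref{thm:rad} shows that every class with vanishing Rademacher complexity is learnable against every adversary, and Theorem~\ref{thm:fast} gives faster rates for the realizable square loss.

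We then prove that the fourth root cannot be avoided (Theorem~\ref{thm:lower}). The second term of \eqref{eq:new} is optimal in all of $n,p,k,d,\gamma$. This holds even for $k=2$, and even if the learner is told the prior and the order of the conversions. It settles the minimax rate whenever $\gamma\ge\sqrt{d/(np)}$, which is the range where that term dominates. We make no optimality claim for smaller $\gamma$.

\subsection{Related literature}

The closest work is \citet{attr}. Besides \eqref{eq:old}, it treats a misspecified prior, still with an oblivious adversary, at the price of a bias that does not vanish as $n$ grows. We know of no earlier guarantee for attribution sets that depend on the data.

In Learning from Label Proportions (LLP), the learner sees exact label counts on disjoint bags. \citet{llp25} and \citet{llp26} obtain sharp dependence on the bag size from centered bag-level statistics. Our estimator is a paired version of the covariance statistic of \citet{llp26}, and our square-loss algorithm follows their use of median-of-means tournaments \citep{lm20}. The difference is that our learner chooses the bags, and that their counts carry adversarial errors correlated with the features.

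The observation that bounded delays cannot erase correlations at coarse time scales was made by \citet{donoho02}, for detecting relayed network connections. We select the scale by the method of \citet{lepski90}, in the interval-intersection form of \citet{gn97}.

Two ideas in our lower bound have counterparts in probability. One is to follow a random walk inside a tube by a path of small energy, as in the taut strings of \citet{ls15}. The other is to exchange neighboring parameters of a particle system by a local move, as in \citet{ps22}. We prove the versions that we need.

\section{Preliminaries and Notation}\label{sec:setup}

\noindent\textbf{The observation model.}
The hidden sample $S=\langle(X_i,Y_i)\rangle_{i\le n}$ is i.i.d.\ from a distribution $\cD$ on $\cX\times\{0,1\}$. We write $p=\PP(Y=1)\in(0,1)$ and $\eta(x)=\PP(Y=1\mid X=x)$. A \emph{window} is a set of $k\le n$ consecutive indices in $[n]$, and a \emph{conversion} is an index $i$ with $Y_i=1$. The learner receives $X_1,\dots,X_n$ and, for each of the $M=\sum_iY_i$ conversions, one window containing it. These windows are the attribution sets. They are listed in the order of their conversions, although our algorithms do not use this order.

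\medskip\noindent\textbf{The adversary.}
Fix $\gamma\in[0,1]$ and a distribution $\pi$ on $[k]$. Each index $i$ receives a coin $\xi_i\sim\Ber(\gamma)$ and a \emph{default window} $A_i^0\ni i$. These variables are mutually independent and independent of $S$. For $k\le i\le n-k+1$, the index $i$ occupies position $r$ of $A_i^0$ with probability $\pi[r]$. For the other $i$, the law of $A_i^0$ is arbitrary.

A conversion with $\xi_i=0$ is reported as $A_i^0$. For the conversions with $\xi_i=1$, the adversary chooses any windows containing them, jointly, as a randomized function of $\cD$, $S$, the coins and the defaults. We call such an adversary \emph{$\gamma$-adaptive}. For example, a feature-dependent prior $\pi_x$ is $\gamma$-adaptive if $\pi_x\ge(1-\gamma)\pi$ for all $x$. Every adversary is $1$-adaptive.

\medskip\noindent\textbf{Learning goal.}
Let $\cH$ be a class of functions $h:\cX\to[0,1]$. As in \citet{attr}, we write the loss as
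\[
\ell(h(x),y)=f_1(h(x))+y\,f_2(h(x)),\qquad |f_1(h(x))|\le F_1,\quad|f_2(h(x))|\le F_2 .
\]
The risk is $\cL(h)=\E\,\ell(h(X),Y)$, and the regret is $\Reg(h)=\cL(h)-\min_{h'\in\cH}\cL(h')$. We assume that suprema are measurable and that minimizers exist.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. We say that $\cH$ has \emph{complexity at most $d$} if, for all $x_1,\dots,x_n\in\cX$, all $a\in\mathbb R^n$ and $r=1,2$,
\begin{equation}\label{eq:cx}
\E_\sigma\sup_{h\in\cH}\Bigl|\sum_{i=1}^n\sigma_ia_if_r(h(x_i))\Bigr|\le F_r\sqrt d\,\|a\|_2 .
\end{equation}
A finite class satisfies this with $d=2\log(2|\cH|)$. Dudley's entropy integral and the covering bounds of \citet{haussler95}, applied to the measure with masses proportional to $a_i^2$, give two more cases. Binary classes have $d=O(1+\mathrm{VCdim}(\cH))$. If $f_1,f_2$ are $L$-Lipschitz, then $d=O(1+L^2\,\mathrm{PDim}(\cH)/\min_rF_r^2)$.

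\medskip\noindent\textbf{Further notation.}
We write $P_ng=\frac1n\sum_ig(X_i)$, $\widehat p=M/n$ and $R_n(\mathcal G)=\frac1n\E\sup_{g\in\mathcal G}|\sum_i\sigma_ig(X_i)|$. The symbol $\lesssim$ hides only universal constants.

\section{A Prior-Free Estimator for $\cL(h)$}\label{sec:est}

With $g=f_2\circ h$, the risk is
\begin{equation}\label{eq:dec}
\cL(h)=\E f_1(h(X))+p\,\E g(X)+\Cov(Y,g(X)).
\end{equation}
Only the last term requires a link between clicks and conversions. To estimate it, take an interval of $B\ge k$ clicks and count the attribution sets that meet it. Every conversion in the interval is counted, whatever the adversary does. The adversary can influence only the conversions just outside the interval, and their number does not grow with $B$.

Formally, let $m=\lfloor n/(10B)\rfloor$. Cut the first $10Bm$ indices into $2m$ frames of length $5B$, and call the middle $B$ indices of a frame its \emph{core}. Group the cores into disjoint pairs $(I_j,I_j')$, $j\in[m]$. Let $Z(I)$ be the number of attribution sets that meet $I$, counted with multiplicity. Define
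\begin{gather*}
W_j=Z(I_j)-Z(I_j'),\qquad G_j(g)=\sum_{i\in I_j}g(X_i)-\sum_{i\in I_j'}g(X_i),\\
\widehat C_B(g)=\frac1{2mB}\sum_{j=1}^mW_j\,G_j(g),
\end{gather*}
with $\widehat C_B=0$ if $m=0$. Our estimator is
\begin{equation}\label{eq:estimator}
\widehat\cL_B(h)=P_n(f_1\circ h)+\widehat p\,P_n(f_2\circ h)+\operatorname{clip}\bigl(\widehat C_B(f_2\circ h)\bigr),
\end{equation}
where $\operatorname{clip}$ is the projection onto $[-4F_2\widehat p,4F_2\widehat p]$.

\begin{theorem}\label{thm:est}
There is a universal constant $C_0$ with the following property. Let $\cH$ have complexity at most $d$, let $\delta\in(0,1)$, $t=\log(16/\delta)$ and $D=d+t$, and suppose $np\ge12t$. For every integer $B\ge k$ and every $\gamma$-adaptive adversary, with probability at least $1-\delta$ we have $|\widehat p-p|\le p/2$ and
\[
\sup_{h\in\cH}\bigl|\widehat\cL_B(h)-\cL(h)\bigr|\le C_0\left[F_1\sqrt{\frac Dn}+F_2\min\left\{p,\ \sqrt{\frac{pBD}{n}}+\frac{\gamma pk}{\sqrt B}\right\}\right].
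\]
\end{theorem}

\begin{proof}[Proof sketch (the full proof is in Appendix~\ref{app:est})]
If all windows were the default ones, $\widehat C_B(g)$ would be an unbiased estimate of $\Cov(Y,g(X))$ with standard deviation $O(F_2\sqrt{pB/n})$. The adversary can change $W_j$ by at most the number $K_j$ of conversions it controls in the margins of the two cores. The change itself may depend on all the data, but its bound $K_j$ is independent of the features in the cores. Since $\E K_j\le4\gamma pk$ and $\E|G_j(g)|\le F_2\sqrt{2B}$, the adversary moves the estimate by $O(F_2\gamma pk/\sqrt B)$. A contraction argument makes this uniform over $\cH$.
\end{proof}

\section{From the Estimator to an ERM Algorithm}\label{sec:erm}

\subsection{The ERM algorithm}

The best core length in Theorem~\ref{thm:est} is
\begin{equation}\label{eq:Bstar}
B^\star=k\max\bigl\{1,\gamma\sqrt{np/D}\bigr\},
\end{equation}
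which depends on the unknown $\gamma$. We therefore compare the lengths $B_j=2^jk$ for $0\le j\le J=\lceil\log_2n\rceil$. Set $t=\log(16(J+1)/\delta)$, $D=d+t$ and
\[
r_j=3C_0\left[F_1\sqrt{\frac Dn}+F_2\min\left\{\widehat p,\sqrt{\frac{\widehat pB_jD}{n}}\right\}\right],\qquad
\mathcal I_j(h)=\bigcap_{l=j}^J\bigl[\widehat\cL_{B_l}(h)-r_l,\ \widehat\cL_{B_l}(h)+r_l\bigr].
\]
These intervals are nested, and $\mathcal I_J(h)$ is nonempty. Let $\mathcal I(h)$ be the smallest nonempty one. Let $\widetilde\cL$ be any auxiliary risk estimate, possibly computed from the same data; if none is supplied, take $\widetilde\cL=\widehat\cL_k$. Define $\widehat\cL(h)$ as the point of $\mathcal I(h)$ nearest to $\widetilde\cL(h)$, and output
\[
\widehat h=\arg\min_{h\in\cH}\widehat\cL(h).
\]

\begin{theorem}[Main result]\label{thm:main}
Let $\cH$ have complexity at most $d$, let $t$ and $D$ be as just defined, and suppose $np\ge12t$. For every $\gamma\in[0,1]$, every prior and every $\gamma$-adaptive adversary, the following hold with probability at least $1-\delta$.
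\begin{enumerate}
\item[(a)] Whatever $\widetilde\cL$ is,
\[
\Reg(\widehat h)\lesssim F_1\sqrt{\frac Dn}+F_2\,p\min\left\{1,\ \sqrt{\frac{kD}{np}}+\left(\frac{\gamma^2k^2D}{np}\right)^{1/4}\right\}.
\]
\item[(b)] If $\gamma\le\sqrt{D/(np)}$, and in particular if the adversary is oblivious, then also
\[
\Reg(\widehat h)\le2\sup_{h\in\cH}|\widetilde\cL(h)-\cL(h)|.
\]
\end{enumerate}
If $p$ and $\gamma$ are known, ERM on the single estimate $\widehat\cL_{\lceil B^\star\rceil}$ satisfies (a) with $t=\log(16/\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:erm}. The bound \eqref{eq:old} assumes that $\E f_1(h(X))$ is known. Under that assumption we can use it in \eqref{eq:estimator}. All $F_1$ terms then disappear, and \eqref{eq:cx} is needed only for $r=2$. We compare the two theorems on that footing, for a VC-class and $F_2=O(1)$.

\begin{enumerate}
\item \textbf{Unrestricted adversary.} For $\gamma=1$ the regret is $O(p^{3/4}k^{1/2}(D/n)^{1/4})$. The bound \eqref{eq:old} does not apply.
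\item \textbf{Oblivious adversary, unknown prior.} For $\gamma=0$ the regret is $O(\sqrt{pkD/n})$, with no bias term. Up to logarithms, this is at most the known-prior rate $\Sigma^{-1}\sqrt{d/n}$ whenever $pk\le\Sigma^{-2}$. That range contains the uniform prior, and it contains all priors when $pk\le1$. The same bound persists for all $\gamma\le\sqrt{D/(np)}$.
\item \textbf{Oblivious adversary, known prior.} Let $\widetilde\cL$ be the estimator of \citet{attr}. They derive \eqref{eq:old} as a bound on $\sup_h|\widetilde\cL(h)-\cL(h)|$, so by (b) our algorithm inherits it, with the two failure probabilities added. This puts no restriction on $\cH$, since \eqref{eq:cx} always holds with $d=n$. If the prior is wrong or the adversary is not oblivious, (a) still holds.
\end{enumerate}

Condition \eqref{eq:cx} is what lets us avoid logarithmic factors. At the cost of one such factor, the average Rademacher complexity suffices.

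\begin{theorem}\label{thm:rad}
Let $\cH$ be arbitrary, let $t=\log(16/\delta)$, and suppose $np\ge12t$. Put $\rho=R_n(f_2\circ\cH)/F_2+\sqrt{t/n}$ and $B=\lceil k\max\{1,\gamma\sqrt p/\rho\}\rceil$. Against every $\gamma$-adaptive adversary, with probability at least $1-\delta$, the minimizer $\widehat h$ of $\widehat\cL_B$ satisfies
\[
\Reg(\widehat h)\lesssim R_n(f_1\circ\cH)+F_1\sqrt{t/n}+F_2(t+\log n)\Bigl[(1+\sqrt{pk})\,\rho+p^{3/4}\sqrt{\gamma k\rho}\Bigr].
\]
Moreover, for fixed $\cD$ and $k$, if $R_n(f_r\circ\cH)\to0$ for $r=1,2$, then ERM on $\widehat\cL_B$ with $B\to\infty$ slowly enough is consistent against every adversary.
\end{theorem}

For $L$-Lipschitz $f_r$, contraction gives $R_n(f_r\circ\cH)\le2LR_n(\cH)+F_r/\sqrt n$.

\subsection{Faster rates for the square loss}

Suppose now that $\ell(h(x),y)=(h(x)-y)^2$, that $\cH$ is finite, and that $\eta\in\cH$. Put $t=\log(7|\cH|/\delta)$, and let $q$ be an odd integer in $[8t,8t+2]$. Form $q$ disjoint groups of $\lfloor m/q\rfloor$ pairs of cores. Let $\operatorname{med}(g)$ be the median of the $q$ group averages of $W_jG_j(g)/(2B)$. Define
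\[
\Gamma(h,h')=P_n(h^2-h'^2)-2\widehat p\,P_n(h-h')-2\operatorname{med}(h-h'),\qquad \widehat h=\arg\min_{h\in\cH}\max_{h'\in\cH}\Gamma(h,h').
\]

\begin{theorem}\label{thm:fast}
In this setting, let $B=\lceil k\max\{1,\gamma\sqrt{np/t}\}\rceil$ and suppose $n\ge100Bt$. Against every $\gamma$-adaptive adversary, with probability at least $1-\delta$,
\[
\Reg(\widehat h)\lesssim\frac{(1+pk)\,t}{n}+p^2\gamma k\sqrt{\frac t{np}} .
\]
\end{theorem}

Thus the rate is $1/n$ against an oblivious adversary with an unknown prior, and $n^{-1/2}$ against an unrestricted one.

\section{A Matching Lower Bound}\label{sec:lower}

When conversions are rare, the zero-one loss favors always predicting $0$. We therefore use its cost-sensitive version
\[
\ell_p(h,y)=p\,h\,(1-y)+(1-p)(1-h)\,y ,
\]
whose Bayes rule selects the clicks with above-average conversion probability. It has $f_1(h)=ph$ and $f_2(h)=1-p-h$, so we may take $F_1=p$ and $F_2=1$. For $p=1/2$ and binary $h$, it is half the zero-one loss.

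\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $2\le k\le n$, $p\in(0,1/2]$, $\gamma\in(0,1]$ and $d\ge1$ an integer, and put
\[
\Delta=\min\bigl\{1,(\gamma^2k^2d/(np))^{1/4}\bigr\}.
\]
\begin{enumerate}
\item[(a)] Let $\cH$ be any binary class of VC-dimension at least $2d$, and let the loss be $\ell_p$. For every learner there are a distribution with conversion rate $p$ and a $\gamma$-adaptive adversary such that $\PP(\Reg(\widehat h)\ge c\,p\Delta)\ge1/7$.
\item[(b)] For the square loss, there is a class of size $2^d$ for which the same statement holds with $\eta\in\cH$ and with $c\,p^2\Delta^2$ in place of $c\,p\Delta$.
\end{enumerate}
The learner may be randomized, may output any $[0,1]$-valued function, and may know $p$, $\gamma$, $\pi$ and the distribution of $X$.
\end{theorem}

Part (b) matches the $\gamma$-dependent term of Theorem~\ref{thm:fast}. Part (a) gives the following.

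\begin{corollary}\label{cor:minimax}
Let $\cH$ be a binary class of VC-dimension $d\ge2$, and let the loss be $\ell_p$. Suppose $2\le k\le n$, $p\le1/2$, $np\ge61$ and $\sqrt{d/(np)}\le\gamma\le1$. The smallest regret that can be guaranteed with probability $9/10$, over all distributions with conversion rate $p$ and all $\gamma$-adaptive adversaries, is
\[
\Theta\Bigl(p\min\bigl\{1,(\gamma^2k^2d/(np))^{1/4}\bigr\}\Bigr).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a) with $\lfloor d/2\rfloor$. For the upper bound, use the last sentence of Theorem~\ref{thm:main} with $\delta=1/10$, so that $D\lesssim d$. The assumption on $\gamma$ gives $d\le n$ and $\sqrt{d/n}\le\sqrt{kd/(np)}\le(\gamma^2k^2d/(np))^{1/4}$.
\end{proof}

In particular, for small $\eps$, reaching regret $\eps p$ against an unrestricted adversary takes $\Theta(k^2d/(p\eps^4))$ clicks.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower} (the full proof is in Appendix~\ref{app:lower})]
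Take $\eta(X_i)=p(1+\eps s_i)$, where the i.i.d.\ signs $s_i$ encode the unknown target. Give each conversion a uniformly random real position inside its unit cell. Exchanging two neighboring signs can then be simulated exactly by moving conversions a distance $O(\eps)$, without changing their order. An adversary that can move conversions by about $\gamma k$ can therefore simulate $b\approx\gamma k/\eps$ parallel rounds of exchanges.

This is enough to flatten the partial sums of the signs on any stretch where they vary by at most $b$. Such stretches typically have length $b^2$. Only the total of each stretch survives, and it contributes $O(p\eps^2)$ to the information about the target. The learner thus receives about $np\eps^2/b^2\approx np\eps^4/(\gamma k)^2$ nats, whereas it needs $\Omega(d)$.
\end{proof}

\section{Conclusions and Future Work}

Learning from attribution sets requires neither a prior nor an oblivious adversary. It is enough that each set is a short interval containing its conversion. Full adaptivity changes the agnostic rate from $n^{-1/2}$ to $n^{-1/4}$, and one algorithm attains both rates, up to a $\log\log n$ term. Some questions remain.
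\begin{itemize}
\item Our upper bounds use the consecutiveness of the sets and the i.i.d.\ order of the clicks in an essential way. Other set systems and dependent click streams are not covered.
\item For $\gamma<\sqrt{d/(np)}$ we have not determined the optimal dependence on an unknown prior.
\item For fixed $B$ and without clipping, \eqref{eq:estimator} is a weighted sum over clicks and is suited to gradient methods. We have not evaluated it experimentally.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:est}}\label{app:est}

We use the following standard facts \citep{blm13,lt91}.

\emph{Bernstein's inequality.} If $T_1,\dots,T_m$ are independent and $\sum_j\E|T_j|^q\le\frac{q!}2vc^{q-2}$ for all integers $q\ge2$, then $|\sum_j(T_j-\E T_j)|\le\sqrt{2vt}+ct$ with probability at least $1-2e^{-t}$.

\emph{Contraction.} For bounded $U\subset\mathbb R^m$, we have $\E\sup_{u\in U}\sum_j\sigma_j|u_j|\le\E\sup_{u\in U}\sum_j\sigma_ju_j$ and $\E\sup_{u\in U}|\sum_j\sigma_ja_ju_j|\le\|a\|_\infty\E\sup_{u\in U}|\sum_j\sigma_ju_j|$.

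\emph{Weighted uniform deviations.} Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, and let $a$ be fixed. Symmetrization, \eqref{eq:cx} and McDiarmid's inequality with differences $2F_r|a_i|$ show that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:unif}
\sup_{g\in f_r\circ\cH}\Bigl|\sum_ia_i\bigl(g(X_i)-\E g(X_i)\bigr)\Bigr|\le F_r\|a\|_2\bigl(2\sqrt d+\sqrt{2t}\bigr).
\end{equation}

\subsection{The counts}

The \emph{margin} of a core consists of the $k-1$ indices on each side of it. A conversion outside a core and its margin cannot have a window that meets the core. Since $B\ge k$, all cores and margins are disjoint and lie in $[k,n-k+1]$.

Let $W_j^0$ be the value that $W_j$ would take if every conversion were reported by its default window. Define also
\[
V_j=\sum_{i\in I_j}Y_i-\sum_{i\in I_j'}Y_i,\qquad K_j=\sum_{i\text{ in the margin of }I_j\text{ or }I_j'}Y_i\,\xi_i .
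\]
A conversion in a core is always counted for that core. This gives the following properties.
\begin{enumerate}
\item[(P1)] $|W_j-W_j^0|\le K_j$ for every adversary. The variable $K_j$ is binomial with parameters $4(k-1)$ and $\gamma p$.
\item[(P2)] The variables $K_j$ and $W_j^0-V_j$ depend only on the margins. They are jointly independent of all features and labels in the cores.
\item[(P3)] The tuples $(W_j^0,V_j,K_j,G_j(\cdot))$ are i.i.d.\ over $j$. Pairing corresponding positions of the two frames writes each of $W_j^0$ and $V_j$ as a sum of at most $3B$ independent symmetric $\{-1,0,1\}$-valued variables, each nonzero with probability at most $2p$.
\end{enumerate}

\begin{lemma}\label{lem:counts}
If $pm\ge t$, then with probability at least $1-7e^{-t}$,
\begin{align*}
\Bigl|\sum_jW_j^0V_j-2mBp(1-p)\Bigr|&\lesssim B\sqrt{pmt},&\sum_j(W_j^0)^2&\lesssim mpB,\\
\sum_jK_j&\le8m\gamma pk+t,&\sum_jK_j^2&\lesssim m(\gamma pk)^2+mpB .
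\end{align*}
\end{lemma}

\begin{proof}
Let $\zeta$ be a sum of at most $4B$ variables of the kind described in (P3), and let $N$ be the number of nonzero summands. Given $N$, the variable $\zeta$ is a sum of $N$ uniform signs. So for integers $q\ge1$,
\begin{equation}\label{eq:mom}
\E\zeta^{2q}\le2^qq!\,\E N^q\le2^qq!\,(4B)^{q-1}\E N\le2p\,q!\,(8B)^q .
\end{equation}
This applies to $W_j^0$ and $V_j$. It also applies to the difference of two independent copies of $K_j$, and hence, by Jensen's inequality, the bound holds for $K_j-\E K_j$.

By Cauchy--Schwarz, each of $W_j^0V_j$, $(W_j^0)^2$ and $(K_j-\E K_j)^2$ has $q$-th absolute moment at most $2p\,q!(8B)^q$. Apply Bernstein's inequality with $v=256mpB^2$ and $c=8B$. With probability at least $1-6e^{-t}$, each of the three sums over $j$ is within $O(B\sqrt{pmt}+Bt)$ of its mean. Since $t\le pm$, this deviation is $O(B\sqrt{pmt})$, and $B\sqrt{pmt}\le mpB$.

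By (P2), $\E W_j^0V_j=\E V_j^2=2Bp(1-p)$. The other two variables have mean at most $16pB$ by \eqref{eq:mom}. Together with $K_j^2\le2(\E K_j)^2+2(K_j-\E K_j)^2$, this proves three of the claims. Finally, $\sum_jK_j$ is binomial with mean $\mu\le4m\gamma pk$, so $\PP(\sum_jK_j\ge2\mu+t)\le e^{(e-1)\mu-2\mu-t}\le e^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Throughout, $g$ ranges over $f_2\circ\cH$. Put $\Delta_g=\E[g(X)\mid Y=1]-\E[g(X)\mid Y=0]$. Then $\Cov(Y,g(X))=p(1-p)\Delta_g$ and $|\Delta_g|\le2F_2$.

\paragraph{Reduction to the covariance.}
By Chernoff's bound, $|\widehat p-p|\le\sqrt{3pt/n}\le p/2$ with probability at least $1-2e^{-t}$. Apply \eqref{eq:unif} with $a_i=1/n$ for $r=1,2$, and use
\[
|\widehat pP_ng-p\E g|\le F_2|\widehat p-p|+p\,|P_ng-\E g| .
\]
It follows that the first two terms of \eqref{eq:estimator} estimate those of \eqref{eq:dec} with uniform error $O(F_1\sqrt{D/n}+F_2\min\{p,\sqrt{pD/n}\})$.

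On the same event, $\Cov(Y,g(X))$ lies in the clipping interval. So clipping does not increase the error of $\widehat C_B(g)$, and the error after clipping is at most $8F_2p$. If $B>np/(20D)$, then $p\lesssim\sqrt{pBD/n}$ and the theorem follows. We may therefore assume $B\le np/(20D)$, which gives
\begin{equation}\label{eq:regime}
mB\ge n/20,\qquad pm\ge D\ge t .
\end{equation}

\paragraph{Decomposition.}
Let $\mathcal F$ be the $\sigma$-field generated by all labels, coins and default windows. We have $\E[G_j(g)\mid\mathcal F]=\Delta_gV_j$. By (P1),
\[
2mB\,\sup_g\bigl|\widehat C_B(g)-\Cov(Y,g(X))\bigr|\le\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)},
\]
where
\begin{align*}
\mathrm{(I)}&=2F_2\Bigl|\sum_jW_j^0V_j-2mBp(1-p)\Bigr|,\\
\mathrm{(II)}&=\sup_g\Bigl|\sum_jW_j^0\bigl(G_j(g)-\E[G_j(g)\mid\mathcal F]\bigr)\Bigr|,\\
\mathrm{(III)}&=\sup_g\sum_jK_j\,|G_j(g)| .
\end{align*}
None of these terms involves the adversary's choices. Lemma~\ref{lem:counts} gives $\mathrm{(I)}\lesssim F_2B\sqrt{pmt}$.

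\paragraph{Controlling (II).}
Given $\mathcal F$, the features are independent and the $W_j^0$ are fixed. Apply \eqref{eq:unif} conditionally, with $a_i=W_j^0$ on $I_j$, $a_i=-W_j^0$ on $I_j'$, and $a_i=0$ elsewhere. On the event of Lemma~\ref{lem:counts}, $\|a\|_2^2=2B\sum_j(W_j^0)^2\lesssim mpB^2$. Hence, outside a further event of probability $e^{-t}$, we have $\mathrm{(II)}\lesssim F_2B\sqrt{pmD}$.

\paragraph{Controlling (III).}
Here we condition only on $K=(K_1,\dots,K_m)$. By (P2), the core features remain i.i.d., so $\E|G_j(g)|\le F_2\sqrt{2B}$. Therefore
\[
\mathrm{(III)}\le F_2\sqrt{2B}\,\|K\|_1+\Psi,\qquad\Psi=\sup_g\sum_jK_j\bigl(|G_j(g)|-\E|G_j(g)|\bigr).
\]
Symmetrization over $j$, followed by contraction, gives $\E\Psi\le2\E\sup_g\sum_j\sigma_jK_jG_j(g)$.

Write $G_j(g)=\sum_{l=1}^B(g(X_{jl})-g(X'_{jl}))$, where $X_{jl}$ and $X'_{jl}$ are the $l$-th features of $I_j$ and $I'_j$. Exchanging $X_{jl}$ with $X'_{jl}$ preserves the joint law, so $\sigma_j$ may be replaced by independent signs $\sigma_{jl}$. By \eqref{eq:cx},
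\begin{equation}\label{eq:psi}
\E\Psi\le4\,\E\sup_g\Bigl|\sum_{j,l}\sigma_{jl}K_j\,g(X_{jl})\Bigr|\le4F_2\sqrt{dB}\,\|K\|_2 .
\end{equation}
Changing one feature in $I_j\cup I_j'$ changes $\Psi$ by at most $2F_2K_j$. McDiarmid's inequality gives $\Psi\le\E\Psi+2F_2\sqrt{tB}\,\|K\|_2$ with probability at least $1-e^{-t}$. Inserting Lemma~\ref{lem:counts},
\[
\mathrm{(III)}\lesssim F_2\sqrt B\,(m\gamma pk+t)+F_2\sqrt{DB}\,\bigl(\sqrt m\,\gamma pk+\sqrt{mpB}\bigr)\lesssim F_2\,m\sqrt B\,\gamma pk+F_2B\sqrt{pmD}.
\]
The last step uses $D\le m$ and $t\le\sqrt{pmD}$, both from \eqref{eq:regime}.

\paragraph{Finishing the proof.}
Add the three bounds, divide by $2mB$, and use $m\ge n/(20B)$. This yields
\[
\sup_g|\widehat C_B(g)-\Cov(Y,g(X))|\lesssim F_2\bigl(\sqrt{pBD/n}+\gamma pk/\sqrt B\bigr).
\]
The total failure probability is at most $(4+7+1+1)e^{-t}\le\delta$. \qed

\section{Proofs for Section~\ref{sec:erm}}\label{app:erm}

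\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:est} to $B_0,\dots,B_J$, each with confidence parameter $\delta/(J+1)$, and work on the intersection of these events. Since $k\le B^\star\le k\sqrt n$, there is a least index $j^\star\le J$ with $B_{j^\star}\ge B^\star$, and $B_{j^\star}\le2B^\star$.

For $B\ge B^\star$ we have $\gamma pk/\sqrt B\le\sqrt{pBD/n}$. Since $p\le2\widehat p$, it follows that $|\widehat\cL_{B_l}(h)-\cL(h)|\le r_l$ for all $l\ge j^\star$ and all $h$. Thus $\cL(h)\in\mathcal I_{j^\star}(h)$. In particular this interval is nonempty, so it contains $\mathcal I(h)$, and hence $\widehat\cL(h)$. Consequently
\[
\sup_h|\widehat\cL(h)-\cL(h)|\le2r_{j^\star}\lesssim F_1\sqrt{D/n}+F_2\min\bigl\{p,\sqrt{pB^\star D/n}\bigr\}.
\]
Part (a) follows from $\Reg(\widehat h)\le2\sup_h|\widehat\cL(h)-\cL(h)|$ and the identity
\[
\sqrt{\frac{pB^\star D}n}=p\max\left\{\sqrt{\frac{kD}{np}},\left(\frac{\gamma^2k^2D}{np}\right)^{1/4}\right\}.
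\]
The same identity and one application of Theorem~\ref{thm:est} prove the claim about $\widehat\cL_{\lceil B^\star\rceil}$.

In case (b) we have $j^\star=0$, so $\mathcal I(h)=\mathcal I_0(h)$ contains $\cL(h)$. Projection onto an interval does not increase the distance to any of its points. Hence $|\widehat\cL(h)-\cL(h)|\le|\widetilde\cL(h)-\cL(h)|$ for every $h$. \qed

\subsection{Proof of Theorem~\ref{thm:rad}}

Follow the proof of Theorem~\ref{thm:est} with $D=t$. Condition \eqref{eq:cx} was used only to bound expected Rademacher suprema, and we now bound these differently. For the two empirical means, they equal $R_n(f_r\circ\cH)$ by definition.

For (II), let $\widehat R=\frac1n\E_\sigma\sup_g|\sum_{i\le n}\sigma_ig(X_i)|$. Contraction bounds the expected supremum by $n\max_j|W_j^0|\,\E[\widehat R\mid\mathcal F]$. The last factor is a function of the independent labels, with mean $R_n(f_2\circ\cH)$ and bounded differences $2F_2/n$. So it is at most $2F_2\rho$ with probability at least $1-e^{-t}$.

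For (III), the features in \eqref{eq:psi} are i.i.d.\ given $K$. Contraction gives $\E\Psi\le4nF_2\rho\max_jK_j$.

Thus, with probability at least $1-14e^{-t}$, the last two terms of \eqref{eq:estimator} have uniform error at most a constant times
\begin{equation}\label{eq:raderr}
F_2\min\Bigl\{p,\ \rho\bigl(1+\sqrt{pB}+\max_j|W_j^0|+\max_jK_j\bigr)+\gamma pk/\sqrt B\Bigr\}.
\end{equation}
This holds for every $B\ge k$. Both maxima are at most $4B$, so \eqref{eq:raderr} tends to zero if $B\to\infty$ and $B\rho\to0$. This proves consistency.

For the rate, put $\Lambda=t+\log n$. By Bernstein's inequality and a union bound over $j$, with probability at least $1-2e^{-t}$,
\[
\max_j|W_j^0|\lesssim\sqrt{pB\Lambda}+\Lambda,\qquad\max_jK_j\lesssim\gamma pk+\Lambda .
\]
The choice of $B$ gives $\gamma pk/\sqrt B\le\rho\sqrt{pB}\lesssim\rho\sqrt{pk}+p^{3/4}\sqrt{\gamma k\rho}$. The remaining term $\gamma pk\rho$ is absorbed, because $\min\{p,\gamma pk\rho\}\le p\sqrt{\gamma k\rho}$. \qed

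\subsection{Proof of Theorem~\ref{thm:fast}}

The condition $n\ge100Bt$ ensures $m\ge q$ and $B\lfloor m/q\rfloor\gtrsim n/t$. Fix $h\in\cH$, and put $g=h-\eta$ and $u_h^2=\E g(X)^2=\Reg(h)$. Let
\[
\lambda=\sqrt{(1+pB)t/n}+\gamma pk/\sqrt B .
\]

Pair corresponding positions $l$ of the two frames to write $W_j^0=\sum_l\omega_l$ and $G_j(g)=\sum_l\zeta_l$, with $\zeta_l=0$ on the margins. The pairs $(\omega_l,\zeta_l)$ are independent and centered. They satisfy $|\omega_l|\le1$, $\sum_l\E\omega_l^2\le6pB$ and $\sum_l\E\zeta_l^2\le2Bu_h^2$. Expanding the products gives $\E W_j^0G_j(g)=2B\Cov(Y,g(X))$ and, with Cauchy--Schwarz,
\[
\E\bigl(W_j^0G_j(g)\bigr)^2\le\sum_l\E\omega_l^2\zeta_l^2+3\Bigl(\sum_l\E\omega_l^2\Bigr)\Bigl(\sum_l\E\zeta_l^2\Bigr)\le2Bu_h^2(1+18pB).
\]
By (P2), we also have $\E K_j|G_j(g)|\le4\gamma pk\sqrt{2B}\,u_h$.

Call a group \emph{good} if its average of $W_j^0G_j(g)/(2B)$ is within $C\lambda u_h$ of $\Cov(Y,g(X))$, and its average of $K_j|G_j(g)|/(2B)$ is at most $C\lambda u_h$. For a large universal $C$, the inequalities of Chebyshev and Markov show that each group is good with probability at least $3/4$. These events do not involve the adversary's choices and are independent across groups. By Hoeffding's inequality, more than half of the groups are good with probability at least $1-e^{-q/8}\ge1-e^{-t}$. In that case (P1) gives $|\operatorname{med}(g)-\Cov(Y,g(X))|\le2C\lambda u_h$.

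Since $|h^2-\eta^2|\le2|g|$, Bernstein's inequality shows that $P_ng$ and $P_n(h^2-\eta^2)$ are within $O(u_h\sqrt{t/n}+t/n)$ of their means, with probability at least $1-4e^{-t}$. Also $|\E g|\le u_h$, and $|\widehat p-p|\le\sqrt{t/n}$ with probability at least $1-2e^{-t}$. Take a union bound over $h$. With probability at least $1-7|\cH|e^{-t}=1-\delta$, there are universal constants $C',C''$ such that
\[
|\Gamma(h,\eta)-u_h^2|\le C'(\lambda u_h+\lambda^2)\le\tfrac12u_h^2+C''\lambda^2\qquad\text{for all }h\in\cH .
\]
Since $\Gamma$ is antisymmetric, $\max_h\Gamma(\eta,h)\le C''\lambda^2$. By the definition of $\widehat h$,
\[
\tfrac12u_{\widehat h}^2-C''\lambda^2\le\Gamma(\widehat h,\eta)\le\max_h\Gamma(\widehat h,h)\le\max_h\Gamma(\eta,h)\le C''\lambda^2 .
\]
So $\Reg(\widehat h)\lesssim(1+pB)t/n+(\gamma pk)^2/B$. Substituting the value of $B$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

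Fix $p,\eps\in(0,1/2]$ and put $p_\pm=p(1\pm\eps)$. Since $p_\pm(1-p_\pm)\ge p/4$, the $\chi^2$-divergence between $\Ber(p_+)$ and $\Ber(p_-)$, in either order, is at most
\[
\kappa=16p\eps^2 .
\]
For $s\in\{\pm1\}^n$, let $\mu_s$ be the law of independent labels $Y_i\sim\Ber(p(1+\eps s_i))$. Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of the labels. Let $\nu_s$ be the law of the point configuration
\[
\{z_i:Y_i=1\},\qquad z_i=i-1+U_i .
\]
A \emph{layer} is a collection of disjoint transpositions of adjacent entries of a string. We write $s^\circ=(+1,-1,+1,-1,\dots)$ for the alternating string.

\subsection{Ancillary results}

The first lemma simulates a layer by a small motion of the points.

\begin{lemma}\label{lem:move}
If $s'$ is obtained from $s$ by one layer, there is a map on configurations that sends $\nu_s$ to $\nu_{s'}$, preserves the number and order of the points, and moves each point by at most $4\eps$.
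\end{lemma}

\begin{proof}
The configurations on disjoint pairs of cells are independent, so it suffices to treat one pair with unequal signs. Identify its two cells with $(0,2)$, and suppose the signs change from $(+,-)$ to $(-,+)$. The opposite change is handled by the inverse map.

The number of points in $(0,2)$ has the same law before and after the exchange. Given that this number is $0$ or $2$, the positions also have the same law, and we do nothing. Given that it is $1$, the density of the point before the exchange is proportional to $x=p_+(1-p_-)$ on $(0,1)$ and to $y=p_-(1-p_+)$ on $(1,2)$. After the exchange the two values are swapped. The increasing bijection
\[
z\longmapsto\begin{cases}(x/y)\,z,&0<z\le y/x,\\ z+1-y/x,&y/x<z\le1,\\ z+(1-y/x)(2-z),&1<z<2\end{cases}
\]
of $(0,2)$ sends the first density to the second. It moves the point by at most
\[
1-\frac yx=\frac{p_+-p_-}{p_+(1-p_-)}\le4\eps .
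\]
A point that moves is alone in its pair of cells and stays there, so the order is preserved.
\end{proof}

\begin{lemma}\label{lem:layers}
Let two sign strings have the same length and the same sum, and let all their prefix sums lie in $[-H,H]$, where $H$ is an integer. Then one can be turned into the other by $4H$ layers.
\end{lemma}

\begin{proof}
Let $(T_i)$ and $(T_i')$ be the two paths of prefix sums, and let $\Phi_i=\min\{T_i,T_i'\}$. Since $T_i\equiv T_i'\equiv i\pmod2$, the path $\Phi$ also has steps $\pm1$. It has the same endpoints as $T$ and $T'$. Layers are reversible, so it suffices to turn $T$ into $\Phi$ by $2H$ layers.

In each layer, lower by $2$ every interior local maximum $i$ with $T_i>\Phi_i$. This exchanges entries $i$ and $i+1$ of the string. Local maxima are not adjacent, so the exchanges are disjoint. By parity, $T\ge\Phi$ is maintained.

We claim that $T_i\le\max\{\Phi_i,H-r\}$ for all $i$ after $r$ layers. This is clear for $r=0$. For the induction step, only indices with $T_i=H-r>\Phi_i$ need attention. Such an index is interior, and $\Phi_{i\pm1}\le\Phi_i+1\le T_i-1$. The induction hypothesis then gives $T_{i\pm1}\le T_i$. So $i$ is a local maximum and is lowered in the next layer. Taking $r=2H$ and using $\Phi\ge-H$ gives $T=\Phi$.
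\end{proof}

The next lemma is the main step. With $O(b)$ layers it reduces the divergence from a fixed reference law from order $\kappa n$ to order $\kappa(1+n/b^2)$.

\begin{lemma}\label{lem:flatten}
Let $b\ge1$ be an integer. For each $s\in\{\pm1\}^n$ there is a random string $s'$, always reachable from $s$ by $12b$ layers, such that the mixture $\bar\mu_s=\E[\mu_{s'}\mid s]$ satisfies, for uniformly random $s$,
\[
\E_s\KL(\bar\mu_s\,\|\,\mu_{s^\circ})\le\kappa\,\bigl(3+163\,n/b^2\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Blocks and runs.} Cut $[n]$, from left to right, into $N=\lfloor n/(2b)\rfloor$ \emph{full blocks} of length $2b$, at most one shorter block of even length, and at most one last index. Denote the length of block $v$ by $2b_v$. Its \emph{excess} $a_v=\frac12\sum_{i\in v}s_i$ is an integer in $[-b_v,b_v]$, and $\E a_v^2=b_v/2$.

A \emph{run} is a set of consecutive full blocks. Call it \emph{calm} if the sum of the $a_v$ over each of its initial segments lies in $[-b,b]$. A single block is always calm. Start from the run of all full blocks, and repeatedly bisect any run $R$ that is not calm into parts of sizes $\lfloor|R|/2\rfloor$ and $\lceil|R|/2\rceil$. This ends in a partition into calm runs.

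\emph{The string $s'$.} For a run $R$ of the partition, let $a(R)=\sum_{v\in R}a_v$, so that $|a(R)|\le b$. By a fixed rule, choose integers
\[
a_v'\in\bigl\{\lfloor a(R)/|R|\rfloor,\lceil a(R)/|R|\rceil\bigr\}\quad(v\in R)\qquad\text{with}\qquad\sum_{v\in R}a_v'=a(R).
\]
No two of them have opposite signs, so they and their partial sums lie in $[-b,b]$. For the short block put $a_v'=a_v$.

On block $v$, the string $s^\circ$ has $b_v$ entries of each sign. Obtain $s'$ on $v$ from $s^\circ$ by flipping a uniformly random set of $|a_v'|$ of the $b_v$ entries whose sign is opposite to that of $a_v'$. Do this independently across blocks. Then $s'$ has excess $a_v'$ on $v$. On the last index, if there is one, let $s'$ agree with $s$.

On each run of the partition, $s$ and $s'$ have the same sum. Their prefix sums within the run are at most $2b$ in absolute value at block boundaries, and hence at most $3b$ everywhere. The same two properties hold on the short block. Applying Lemma~\ref{lem:layers} to all these pieces in parallel reaches $s'$ in $12b$ layers.

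\emph{The divergence of one block.} Fix $s$. Both $\bar\mu_s$ and $\mu_{s^\circ}$ are products over the blocks and the last index. On block $v$, their likelihood ratio is $\E_T\prod_{i\in T}L_i$, where $T$ is the flipped set. Under $\mu_{s^\circ}$, the single-label ratios $L_i$ are independent, with mean $1$ and second moment at most $1+\kappa$.

Let $\alpha=|a_v'|$, and let $T'$ be an independent copy of $T$. By the usual second-moment computation for mixtures, the second moment of the block's likelihood ratio is at most
\[
\E(1+\kappa)^{|T\cap T'|}=\E_T\sum_{Z\subseteq T}\kappa^{|Z|}\,\PP(Z\subseteq T')\le\Bigl(1+\frac{\kappa\alpha}{b_v}\Bigr)^{\alpha}\le e^{\kappa\alpha^2/b_v}.
\]
Since $\KL\le\log(1+\chi^2)$, block $v$ contributes at most $\kappa(a_v')^2/b_v$. The short block contributes at most $\kappa/2$ in expectation, and the last index at most $\kappa$. Hence
\begin{equation}\label{eq:klsum}
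\E_s\KL(\bar\mu_s\|\mu_{s^\circ})\le\frac{3\kappa}2+\frac\kappa b\sum_{v\text{ full}}\E(a_v')^2 .
\end{equation}
If $N=0$, the lemma follows, so assume $N\ge1$.

\emph{The size of the new excesses.} Fix a full block $v$. Let $R_0\supset R_1\supset\dots\supset R_e=\{v\}$ be the runs containing $v$ in the complete bisection tree. This chain is deterministic, and $\frac13|R_l|\le|R_{l+1}|\le\frac23|R_l|$. Let $R$ be the run of the partition that contains $v$.

If $R=R_{l+1}$, then $R_l$ is not calm and $|a(R)|/|R|\le3u_l$, where $u_l=b/|R_l|$. If $R_l$ is not calm, then a simple random walk of $2b|R_l|$ steps has left $[-2b,2b]$. By Hoeffding's maximal inequality, this has probability at most $2e^{-u_l}$. For the case $R=R_0$, we use $\E\,a(R_0)^2=bN/2$. Therefore
\[
\E\Bigl(\frac{a(R)}{|R|}\Bigr)^2\le\frac b{2N}+18\sum_lu_l^2e^{-u_l}\le\frac b{2N}+162 .
\]
For the last step, note that $u^2e^{-u}\le\min\{u,2/u\}$ and $u_{l+1}\ge\frac32u_l$. So the terms with $u_l\le1$ sum to at most $3$, and the others to at most $6$.

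Since $|a_v'|\le|a(R)|/|R|+1$, we obtain $\E(a_v')^2\le b/N+326$. Substituting into \eqref{eq:klsum} and using $N\le n/(2b)$ proves the lemma.
\end{proof}

\subsection{The adversary}

\begin{lemma}\label{lem:hide}
Fix $2\le k\le n$, $\gamma\in(0,1]$ and a distribution of $X$. There are a prior $\pi$ and a law $\mathbb Q$ on the learner's observations with the following property. Let $\varsigma:\cX\to\{\pm1\}$ be any function with $\E\varsigma(X)=0$, and let $\eta=p(1+\eps\varsigma)$. Then there is a $\gamma$-adaptive adversary with prior $\pi$ under which the law $\PP_\varsigma$ of the observations satisfies
\[
\KL(\PP_\varsigma\,\|\,\mathbb Q)\lesssim p\eps^2+\frac{np\eps^4}{\gamma^2k^2}.
\]
\end{lemma}

\begin{proof}
Put $w=(k-1)/4$ and $\tau=\gamma w$, so that $\tau\ge\gamma k/8$. Let $b=\lfloor\tau/(48\eps)\rfloor$. The string $s_i=\varsigma(X_i)$ is uniform. Given the features, the configuration $\{z_i:Y_i=1\}$ has law $\nu_s$.

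\emph{Moving the conversions.} If $b\ge1$, draw $s'$ from Lemma~\ref{lem:flatten} using fresh randomness, and apply Lemma~\ref{lem:move} along the $12b$ layers. If $b=0$, let $s'=s$ and move nothing. In both cases each conversion $i$ receives a new position $z_i'$ with $|z_i'-z_i|\le48b\eps\le\tau$, and the order of the points is unchanged. Given the features and $s'$, the new configuration has law $\nu_{s'}$. Given the features alone, it has law $\bar\nu_s=\E[\nu_{s'}\mid s]$.

The laws $\bar\nu_s$ and $\nu_{s^\circ}$ arise from the corresponding label laws by adding the same uniform offsets. If $b\ge1$, we apply Lemma~\ref{lem:flatten} with $b\ge\tau/(96\eps)$. If $b=0$, the divergence is at most $n\kappa\le n\kappa(48\eps/\tau)^2$. Either way,
\begin{equation}\label{eq:klconf}
\E_s\KL(\bar\nu_s\|\nu_{s^\circ})\lesssim p\eps^2\bigl(1+n\eps^2/\tau^2\bigr).
\end{equation}

\emph{Reporting windows.} For real $\zeta$, let $A(\zeta)$ consist of the $k$ integers $l$ with $\zeta-\frac k2<l-\frac12\le\zeta+\frac k2$, translated by the least amount needed to lie in $[n]$. If $|\zeta-z_i|\le2w$, then $|\zeta-(i-\frac12)|<\frac k2$, and so $i\in A(\zeta)$.

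Let $\zeta_i^0$ be $z_i$ plus an independent uniform variable on $[-(1-\gamma)w,(1-\gamma)w]$, and take $A_i^0=A(\zeta_i^0)$ as the default window. These windows are mutually independent and independent of $S$. For $k\le i\le n-k+1$ no translation occurs, so the position of $i$ in $A_i^0$ has a law $\pi$ that depends only on $k$ and $\gamma$. Draw the coins $\xi_i$ independently of everything else.

For a conversion $i$, the bound $|z_i'-z_i|\le\gamma w$ gives
\[
\bigl[z_i-(1-\gamma)w,\ z_i+(1-\gamma)w\bigr]\subseteq\bigl[z_i'-w,\ z_i'+w\bigr]\subseteq\bigl[z_i-2w,\ z_i+2w\bigr].
\]
If $\xi_i=0$, set $\zeta_i=\zeta_i^0$. If $\xi_i=1$, draw $\zeta_i$ uniformly from the middle interval with the first one removed. Report $A(\zeta_i)$. This window contains $i$, and it is the default window when $\xi_i=0$. So the conditional law of the reports, given $S$, the coins and the defaults, defines a $\gamma$-adaptive adversary.

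\emph{What the learner sees.} The first interval takes up a fraction $1-\gamma$ of the middle one. Hence, given $S$, the $U_i$ and $s'$, the variables $\zeta_i$ are independent and uniform on $[z_i'-w,z_i'+w]$. The ordered list of attribution sets is therefore generated from the new configuration by a fixed procedure: sort its points, add independent uniform noise on $[-w,w]$ to each, and apply $A(\cdot)$.

Let $\mathbb Q$ be the law of $n$ i.i.d.\ features together with the output of this procedure on an independent draw from $\nu_{s^\circ}$. It does not depend on $\varsigma$. By the chain rule and the data-processing inequality, $\KL(\PP_\varsigma\|\mathbb Q)$ is at most the left side of \eqref{eq:klconf}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $2d$ points, shattered by $\cH$ in case (a), and name them $(u,v)\in[d]\times\{\pm1\}$. Let $X$ be uniform on them. For $\theta\in\{\pm1\}^d$, put
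\[
\eta_\theta(u,v)=p(1+\eps v\theta_u),\qquad\eps=c_1\Delta,
\]
where $c_1\le1/2$ is a small universal constant. Each of these distributions has conversion rate $p$. In case (b), let $\cH=\{\eta_\theta:\theta\in\{\pm1\}^d\}$.

Use the adversary of Lemma~\ref{lem:hide} with $\varsigma(u,v)=v\theta_u$, and let $\PP_\theta$ be the law of the observations $O$. Then $\KL(\PP_\theta\|\mathbb Q)\lesssim c_1^2+c_1^4d$. Choose $c_1$ so that this divergence is at most $d/8$. For uniformly random $\theta$, the independence of its coordinates gives
\[
\sum_{u=1}^dI(\theta_u;O)\le I(\theta;O)\le\max_\theta\KL(\PP_\theta\|\mathbb Q)\le d/8,
\]
where $I$ denotes mutual information.

Given the learner's output $\widehat h$, let $\widehat\theta_u$ be the sign of $\widehat h(u,+1)-\widehat h(u,-1)$, with ties resolved as $+1$. Put $e_u=\PP(\widehat\theta_u\ne\theta_u)$. The inequalities of Fano and Pinsker give $I(\theta_u;O)\ge2(\frac12-e_u)^2$. By Cauchy--Schwarz, the fraction $\phi$ of wrongly estimated coordinates satisfies $\E\phi\ge1/4$. Since $\phi\le1$, we get $\PP(\phi\ge1/8)\ge1/7$. This inequality therefore also holds for some fixed $\theta$.

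For a wrongly estimated coordinate $u$ we have
\begin{equation}\label{eq:wrong}
\widehat h(u,\theta_u)\le\widehat h(u,-\theta_u).
\end{equation}

In case (a), $\cL(h)=p(1-p)+\E[h(X)(p-\eta_\theta(X))]$. This is minimized by $h^\star(u,v)=\mathbf 1\{v=\theta_u\}$, which some member of $\cH$ realizes on the $2d$ points. Thus $\Reg(\widehat h)=p\eps\,\E_X|\widehat h(X)-h^\star(X)|$. By \eqref{eq:wrong}, the absolute errors at the two points of a wrong coordinate sum to at least $1$. So $\Reg(\widehat h)\ge p\eps\phi/2$.

In case (b), $\Reg(\widehat h)=\E_X(\widehat h(X)-\eta_\theta(X))^2$. By \eqref{eq:wrong}, the absolute errors at the two points of a wrong coordinate sum to at least $2p\eps$, so their squares sum to at least $2p^2\eps^2$. So $\Reg(\widehat h)\ge p^2\eps^2\phi$.

On the event $\phi\ge1/8$, these are the claimed bounds with $c=c_1^2/16$. \qed

\end{document}
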